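\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\newcommand{\para}[1]{\par\medskip\noindent\emph{#1}\ }
\newcommand{\J}{\mathcal{J}}
\newcommand{\Alg}{\textsc{Relay Backoff}}
\newcommand{\eps}{\varepsilon}

\title{Poly-Log-Log Energy Backoff: Relayed Counters Yield\\
Constant Throughput on an Unjammed Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contention resolution, packets arrive over time at a slotted channel, and each must be sent alone in some slot. A packet leaves as soon as it succeeds. There is no global clock and there are no control messages: a packet learns only whether the slots it accesses are empty, successful, or noisy. For $N$ packets and $\J$ adaptively jammed slots, Bender, Fineman, Gilbert, Kuszmaul, and Young obtain constant throughput with $O(\ln^4(N+\J))$ channel accesses (sends or listens) per packet.

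Can far fewer accesses suffice? We give an algorithm that, on an unjammed channel with adaptively chosen arrivals, has constant throughput while \emph{every} packet makes $O((\ln\ln N)^3)$ accesses, with high probability. We also prove that constant throughput requires $\Omega(\ln\ln N)$ accesses. The energy complexity of the unjammed problem is therefore $(\ln\ln N)^{\Theta(1)}$.

The algorithm tolerates jamming that is fixed in advance. For any constant $\eps\in(0,1)$, it uses $O(N+\J^{1+\eps})$ active slots and $O((\ln\ln(N+\J))^3)$ accesses per packet, with high probability. Both concessions to the jammer are necessary. Writing $n$ for a bound on $N+\J$, a high-probability time bound linear in $N+\J$ requires $\Omega(\ln n/\ln\ln n)$ accesses. Against adaptive jamming, even a time bound linear in $N$ and polynomial in $\J$ requires $\Omega(\sqrt{\ln n})$ accesses.
\end{abstract}

\section{Introduction}\label{sec:intro}

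Randomized backoff lets uncoordinated senders share a channel that carries one packet at a time. In the underlying \defn{contention-resolution problem}, packets arrive at times chosen by an adversary, and a packet succeeds when no other packet is sent in the same slot. We want constant \defn{throughput}, meaning that $N$ packets keep the system occupied for $O(N)$ slots. We also want each packet to use little \defn{energy}, which is the number of slots in which it sends or listens.

\para{Past work: polylogarithmic energy from channel feedback.}
Bender, Fineman, Gilbert, Kuszmaul, and Young~\cite{BFGKY} show that ternary feedback is enough to meet both goals. With high probability, their algorithm \textsc{Low-Sensing Backoff} has constant throughput and makes $O(\ln^4(N+\J))$ accesses per packet, even if an adaptive adversary jams $\J$ slots. Each access changes a packet's window by a small factor. Any algorithm of this kind needs $\Omega(\ln N)$ accesses just to reach a window of size $N$, whether or not there is jamming.

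\para{Past work: less energy from messages.}
If transmissions may carry $\Theta(\ln N)$ control bits, then $O(\ln(\ln^*N))$ expected accesses per packet suffice on an unjammed channel~\cite{BKPY}. One message can then tell a packet when to wake up and which window to use. With ternary feedback, a packet that makes $o(\ln N)$ accesses learns too few bits to name one slot out of $N$. Nor can a lone packet spell out a message in sends and silences, because its first send succeeds and it leaves.

\para{This paper.}
We show that $O((\ln\ln N)^3)$ accesses nevertheless suffice on an unjammed channel. The bound holds for all packets simultaneously, with high probability, and it is optimal up to the exponent $3$. We know of no earlier sublogarithmic bound in this model, even in expectation. We also identify two features of the jamming guarantee in~\cite{BFGKY} that cannot be kept at this energy, and we prove a jamming guarantee without them.

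\subsection{Model}\label{sec:model}

We use the channel model of~\cite{BFGKY}. Time consists of synchronized slots. Packets run the same algorithm with independent private coins. They have no identifiers, no global clock, and no knowledge of the number of arrivals. In each slot a packet sleeps, listens, or sends. The last two actions are \defn{channel accesses}.

An unjammed slot is \defn{empty}, \defn{successful}, or \defn{noisy} according to whether it has zero, one, or several senders. A jammed slot is always noisy. A packet that accesses a slot learns which case occurred and nothing else. The sender in a successful slot leaves immediately. We call a nonempty slot \defn{busy}.

Arrivals are always \defn{adaptive}: the adversary chooses how many packets to inject in slot $t$ after seeing the whole execution through slot $t-1$, including internal states. Jamming is \defn{adaptive} if it is decided in the same way. It is \defn{oblivious} if the set of jammed slots is fixed before the execution, independently of the packets' coins. The adversary may use its knowledge of this set when injecting packets.

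A slot is \defn{active} if some packet is present. Let $N_t$ and $\J_t$ count the arrivals and the jammed slots through slot $t$. If $t$ is the $m$th active slot, the \defn{implicit throughput} at $t$ is $(N_t+\J_t)/m$~\cite{BKKP,BFGKY}. At the end of a finite execution this is the ordinary throughput.

\subsection{Main results}\label{sec:results}

Our algorithm, \Alg, takes constants $\eps\in(0,1)$ and $c\ge2$ as parameters. Hidden constants may depend on both.

\begin{theorem}[\bf Energy and implicit throughput]\label{thm:main}
There is a constant $C\ge1$ such that \Alg\ has the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item In every execution and for every $a\ge16$, a packet makes $O((\ln\ln a)^3)$ channel accesses in its first $a$ slots.
\item Suppose that arrivals are adaptive and jamming is oblivious. For every $m$, with probability $1-O(m^{-c})$, if there is an $m$th active slot $t$, then
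\[ m\le C\,(N_t+\J_t^{1+\eps}). \]
\end{enumerate}
\end{theorem}

\begin{corollary}[\bf Finite streams]\label{cor:finite}
Suppose that $N$ packets arrive adaptively and $\J$ slots are jammed obliviously. With probability $1-O((N+\J)^{-c})$, all packets succeed within $O(N+\J^{1+\eps})$ active slots, and every packet makes $O((\ln\ln(N+\J))^3)$ accesses. In particular, the throughput is then constant if $\J\le N^{1/(1+\eps)}$.
\end{corollary}

\begin{corollary}[\bf Infinite streams]\label{cor:infinite}
Suppose that arrivals are adaptive.
\begin{enumerate}[label=(\alph*),nosep]
\item Let jamming be oblivious. For every $n$, with probability $1-O(n^{-c})$, every packet makes $O((\ln\ln n)^3)$ accesses during the slots $t$ with $N_t+\J_t\le n$.
\item Let there be no jamming, and at most $\lambda S$ arrivals in any $S$ consecutive slots, where $\lambda$ is a small enough constant. For each slot $t$, with probability $1-O(S^{1-c})$, the backlog at $t$ is $O(S)$, and every packet injected at $t$ succeeds within $S$ slots and $O((\ln\ln S)^3)$ accesses.
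\end{enumerate}
\end{corollary}

For $\J=0$, our model and adversary are exactly those of~\cite{BFGKY}, and the energy falls from $O(\ln^4N)$ to $O((\ln\ln N)^3)$. For $\J>0$, our theorem does not subsume theirs, which allows adaptive jamming and is linear in $\J$.

\subsection{Lower bounds}\label{sec:lower-intro}

The first lower bound needs neither jamming nor dynamic arrivals. It shows that the $O(\ln(\ln^*N))$ bound of~\cite{BKPY} cannot be reached with ternary feedback alone.

\begin{theorem}[\bf Energy of a single batch]\label{thm:batch}
Fix any algorithm and any integer $D\ge1$. For every large enough $n$ there is an $N\in[\sqrt n,n]$ with the following property. If $N$ packets arrive together on an unjammed channel, then with probability $1-e^{-\Omega(N)}$, either they take more than $DN$ slots, or at least $N/4$ of them make $\Omega(\ln\ln N)$ accesses each.
\end{theorem}

Say that an algorithm has \defn{jamming cost $f$} and \defn{energy $E(\cdot)$} against a class of adversaries if there is a constant $D$ such that, for every adversary in the class and all $m$ and $n$:
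\begin{enumerate}[label=(\roman*),nosep]
\item with probability at least $1-D/m$, if there is an $m$th active slot $t$, then $m\le D(N_t+f(\J_t))$;
\item with probability at least $1-D/n$, no packet makes more than $E(n)$ accesses while $N_t+\J_t\le n$.
\end{enumerate}
Thus \Alg\ has jamming cost $\J^{1+\eps}$ and energy $O((\ln\ln n)^3)$ against oblivious jamming.

\begin{theorem}[\bf Both concessions to the jammer are necessary]\label{thm:jam}
Let $d\ge1$ be a constant.
\begin{enumerate}[label=(\alph*),nosep]
\item Against oblivious jamming, jamming cost $\J\ln^d(\J+2)$ requires energy $\Omega(\ln n/\ln\ln n)$.
\item Against adaptive arrivals and adaptive jamming, jamming cost $\J^d$ requires energy $\Omega(\sqrt{\ln n})$. This holds even if the adversary sees only the ternary feedback of past slots.
\end{enumerate}
\end{theorem}

\section{Related Work}\label{sec:related}

\para{Throughput and robustness.}
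Constant throughput under adversarial arrivals and jamming is achieved in~\cite{BFGY,CJP} by algorithms that listen continually. The closest result to ours is that of~\cite{BFGKY}. The survey~\cite{survey} asks whether its energy bound can be improved in the presence of jamming. Theorems~\ref{thm:main} and~\ref{thm:jam} show that the possibility of an exponential improvement depends on the jammer and on the cost allowed per jammed slot. Recent work on global clocks~\cite{clock} and adversarial schedulers~\cite{scheduler} studies latency and throughput in other models.

\para{Energy efficiency.}
The algorithms of~\cite{BKPY,DKS} use control messages, and that of~\cite{DKS} also lets devices stay after they succeed. For synchronized devices that can exchange messages, Chang et al.~\cite{CKPWZ} study the energy needed for leader election and approximate counting. Our rapidly growing stages resemble their checkpoints. The proof of Theorem~\ref{thm:batch} is a decision-tree count in the spirit of~\cite{CKPWZ,CJ}.

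\para{Techniques that we borrow.}
Carrier sensing and busy tones are classical~\cite{KT}, and busy tones are used for adversarial contention resolution in~\cite{BFGY}. Giving priority to the longest run of transmissions is the black-burst method~\cite{SK}. Computing a maximum one bit at a time is binary countdown~\cite{MW}. Repeated random attempts in windows of a fixed size roughly square the fraction of surviving packets each time, as in the analysis of fixed backoff~\cite{BFHKL}. Like~\cite{BFGKY}, we rely on Chernoff bounds for adaptively chosen distributions~\cite{KQ}. The new ingredients are the relayed counter and its use to spread out packets that share no clock.

\section{\Alg\ Algorithm}\label{sec:alg}

Set $\delta=\eps/10$, $c'=3c+4$, $g=\lceil2(c'+2)/\delta\rceil$, and $\gamma=2^{25}$. Let $k_0$ be a large enough constant in terms of these. We do not optimize constants.

A packet runs \defn{stages} $k=k_0,k_0+1,\dots$ until it succeeds. Let $T_k=2^{\lfloor(1+\delta)^k\rfloor}$. Stage $k$ uses the following parameters, whose dependence on $k$ we suppress:
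\begin{gather*}
T=T_k,\qquad U=T_{k+1},\qquad R=2^{\lfloor(1-2\delta)\log_2T\rfloor},\qquad h=\log_2(U/T),\\
Q=2^k,\qquad L=Q^2,\qquad \Lambda=\gamma k,\qquad V=8\Lambda.
\end{gather*}
\defn{Level} $j\in\{0,\dots,h\}$ has \defn{window} $W_j=2^jT$.

Every send below is an ordinary transmission of the packet. If it succeeds, the packet leaves and abandons whatever it was doing.

\para{Visits.}
A packet accesses the channel only during \defn{visits}. A stage-$k$ visit proceeds as follows.
\begin{enumerate}[itemsep=1pt]
\item Starting in its \defn{wake-up slot}, the packet listens until it has heard three consecutive empty slots. It aborts the visit if this does not happen within $4\Lambda$ slots. Otherwise, let $s$ be the next slot. The packets of all stages that obtain the same $s$ are the members of the \defn{round} starting at $s$.
\item The packet sends a \defn{tone} in each of the slots $s,s+3,\dots,s+3\Lambda$, and the visit ends with the last tone. For $1\le i\le\Lambda$, its \defn{position} $i$ is slot $s+3i-2$ if $k$ is odd, and slot $s+3i-1$ if $k$ is even. It listens whenever it does not send.
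\item The packet sends in positions $1,\dots,k$. If position $k+1$ is busy, it aborts the visit and sends no more tones.
\item The following positions form two \defn{fields} of $3k$ positions each, and then $2k$ \defn{lanes}. Lane $r$ has $\ell_r=\lceil\Lambda/2^{r+1}\rceil$ positions. In total at most $9k+1+\Lambda/2\le\Lambda$ positions are used.
\end{enumerate}
The packet \defn{reads} a field as a binary number, most significant bit first, with busy slots as ones. To \defn{bid} a number in a field, it sends at the one-bits of that number, but it stops sending in the field once it hears a busy slot at one of its zero-bits. It sends in fields and lanes only when Figure~\ref{fig:alg} says so.

A visit takes at most $V$ slots. A \defn{random visit} takes exactly $2R$ slots. The packet draws its wake-up slot uniformly from the first $R$ of them, makes one visit, and otherwise sleeps.

\begin{figure}[t]
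\centering
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Stage $k$ of \Alg}
\begin{enumerate}[itemsep=3pt,leftmargin=18pt]
\item \textbf{Scatter.} Sleep for a number of slots drawn uniformly from $\{1,\dots,T\}$.
\item \textbf{Spread.} For each \defn{pass} $p=1,2$:
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item Make $g$ random visits, called \defn{readings}, and read field $p$ in each. An aborted reading gives $0$. Let $v$ be the smallest value read.
\item Let $a$ be the last of these $2gR$ slots. \defn{Commit} to level $j=\min\{h,\lfloor v/L\rfloor\}$, and draw $d$ uniformly from $\{1,\dots,2W_j\}$. The \defn{duty slot} is $a+d$. The \defn{due slot} is $a+d$ if $d>W_j$, and $a+d+W_j$ otherwise.
\item Wake in the duty slot for a visit, and read the value $v'$ of field $p$. Unless this visit aborts, wake in the very next slot for a second visit, and bid $\min\{v'+1,(j+1)L\}$ in field $p$.
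\item Sleep until $2V$ slots after the due slot.
\end{enumerate}
\item \textbf{Deliver.} For $r=1,\dots,2k$: make a random visit, and send in a uniformly random position of lane $r$.
\end{enumerate}
\end{minipage}}
\caption{One stage of the algorithm. A packet that finishes stage $k$ enters stage $k+1$.}
\label{fig:alg}
\end{figure}

A packet \defn{enters} a step at slot $a$ if the step begins in slot $a+1$. The random choices for a scatter, a commit, or a random visit are drawn when that step is entered. A packet injected in slot $a$ sleeps in that slot and enters stage $k_0$ at $a$. All times in Figure~\ref{fig:alg} can be measured on the packet's own clock.

\section{Technical Overview}\label{sec:overview}

A stage consists of $O(k)$ visits of $O(k)$ slots each, and stage lengths grow doubly exponentially. This gives the energy bound. The work is to show that packets sleep for a long time only when arrivals or jamming pay for it.

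\subsection{The relayed counter}

Stage $k$ is meant to serve a population of up to about $U\approx T^{1+\delta}$ packets. Its packets need a window within a constant factor of the right one, and a level takes only $O(k)$ bits to name. The difficulty is reliability. One packet that oversleeps keeps the system active, so overestimates must have probability polynomially small in $T$. A few direct samples of the load are not that reliable.

Each field therefore holds a counter that packets on duty hand from one round to the next. The counter rises by at most one per round, and a level-$j$ packet never bids more than $(j+1)L$. In the absence of jamming, a value of $jL$ thus certifies that each of the last $L$ rounds contained a packet of level at least $j-1$. One visit reveals the outcome of $L$ tests made by other packets. If duties of these levels occur at a small enough constant rate, the tests almost never all pass. If duties of level at least $j$ occur at a larger constant rate, the counter usually reaches $(j+1)L$, which sends newcomers to a higher level.

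\subsection{Spreading and delivering}

Many levels may be in use at once, so bounding the load of each level separately is not enough. This is why a due slot always lies in the second half of the duty range. Among the packets that may be due in a given slot, the last to commit has the lowest level. Nearly all the others were eligible for duty when it read the counter. Its low reading bounds their \emph{combined} load.

Occasionally the counter collapses and misleads its readers. For this reason we use two passes. The first reduces the rate of packets from $O(T^\delta)$ to polylogarithmic in $T$, and the second reduces it to a small constant. Each lane then roughly squares the rate, and $O(k)$ lanes deliver everyone.

\subsection{Proof organization}

Section~\ref{sec:prelim} gives two probability bounds, and Section~\ref{sec:rounds} proves deterministic properties of rounds and counters. Section~\ref{sec:calm} shows that stage $k$ delivers its packets unless it is overloaded, heavily jammed, or disturbed by a stage $k+2$ or higher. Stage $k+1$ does not disturb it, because the two stages use different positions. Section~\ref{sec:throughput} charges each long sleep to arrivals, to jamming, or to a sleep at least twice as long. Section~\ref{sec:energy} derives the energy bounds, and Section~\ref{sec:lower} proves the lower bounds.

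\section{Analysis}\label{sec:analysis}

Until Section~\ref{sec:lower}, jamming is oblivious. By conditioning on the adversary's coins, we may assume that the jammed set is fixed and that injections are a deterministic function of the history. We reveal the packets' random choices one at a time in chronological order, breaking ties in a fixed way. Slots before slot $1$ are regarded as inactive and unjammed.

\subsection{Preliminaries}\label{sec:prelim}

The analysis uses three more parameters:
\[ \eta=\frac1{100\gamma},\qquad B=T^{1-4\delta},\qquad Y=Q^4. \]
Asymptotic notation about a stage refers to $k\to\infty$, and we take $k_0$ large enough for the resulting inequalities to hold for all $k\ge k_0$. In particular,
\[ 2T\le U=\Theta(T^{1+\delta}),\quad R=\Theta(T^{1-2\delta}),\quad (\log_2T)^2\le Q=T^{o(1)},\quad V=O(\ln Q). \]
Also $R$ divides $T$. Since $h+1<Q$, every bid is less than $Q^3$ and fits in a field. Since $(1-4\delta)(1+\eps)\ge1+2\delta$, we have $U\le B^{1+\eps}$.

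The first lemma is a standard form of the bounds in~\cite{KQ}.

\begin{lemma}[\bf Adaptive Chernoff bounds]\label{lem:chernoff}
Let $X_1,X_2,\dots$ be finitely many indicators revealed in order, and let $q_i$ be the probability that $X_i=1$ given the past. Put $X=\sum X_i$ and $P=\sum q_i$. For every fixed $\mu>0$,
\[ \Pr[X\ge2\mu\text{ and }P\le\mu]\le e^{-\mu/3},\qquad
   \Pr[X\le\mu/2\text{ and }P\ge\mu]\le e^{-\mu/8}. \]
\end{lemma}
\begin{proof}
For real $\theta$, the partial products of $\exp(\theta X_i-(e^\theta-1)q_i)$ form a nonnegative supermartingale. Apply Markov's inequality with $\theta=\ln2$ and with $\theta=-\ln2$.
\end{proof}

\begin{lemma}[\bf Adaptive coupon collecting]\label{lem:coupon}
Finitely many balls are thrown in order. Each lands in at most one of $n$ bins, and in any given bin with conditional probability at most $1/2$. Call the sum of these conditional probabilities the mass of the bin. For fixed $\mu>0$, the probability that every bin is hit and has mass at most $\mu$ is at most $(1-e^{-2\mu})^n$.
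\end{lemma}
\begin{proof}
Stop before any throw that would raise a mass above $\mu$. If bin $i$ has mass $\mu_i$ so far, put $f_i=1-e^{-2(\mu-\mu_i)}$. Let $Z$ be the product of the $f_i$ over bins not yet hit. Suppose the next ball has probabilities $q_i$, and put $f_i'=1-e^{2q_i}(1-f_i)\in[0,1]$. With indices ranging over bins not yet hit, the expected new value of $Z$ is
\[ \prod_if_i'+\sum_iq_i(1-f_i')\prod_{j\ne i}f_j'
\le\prod_i\bigl(f_i'+q_i(1-f_i')\bigr)\le\prod_if_i. \]
The last step uses $(1-q)e^{2q}\ge1$ for $0\le q\le1/2$. So $Z$ is a nonnegative supermartingale. It starts at $(1-e^{-2\mu})^n$ and ends at $1$ on the event in question.
\end{proof}

\subsection{Rounds and the counter}\label{sec:rounds}

Fix a stage $k$. An interval is \defn{clean} if none of its slots is jammed and no packet of stage $k+2$ or higher is present during it. A stage-$k$ visit with wake-up slot $z$ is clean if $[z,z+V]$ is clean.

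\begin{lemma}[\bf Clean visits]\label{lem:round}
When a round starts, no packet is still in an earlier round. Moreover, a clean stage-$k$ visit with wake-up slot $z$ has the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item It joins the first round that starts in or after slot $z+3$, and it does not abort.
\item While the visitor is present, only stage-$k$ members of its round send in its fields and lanes.
\item Suppose that the visitor survives the round and reads $v$ in a field. If $v\ge1$, then some stage-$k$ member bid at least $v$ there. If two stage-$k$ packets joined the round to bid at least $y$ there, then $v\ge y$.
\end{enumerate}
\end{lemma}
\begin{proof}
A member of a round sends in every third slot, whereas a round starts only after three empty slots. This proves the first assertion.

If $z,z+1,z+2$ are empty, the visitor's wait ends at once. Otherwise one of them contains a send from some round. That round's remaining members have stage at most $k+1$, so its last send occurs by slot $z+2+3\gamma(k+1)$. The three slots after that send are empty. Hence the wait takes at most $3\Lambda+3\gamma+6\le4\Lambda$ slots. Every round is preceded by three empty slots, so the visitor joins the round stated in~(a).

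Members whose stage has the other parity never send in the visitor's positions. A member of the same parity and lower stage $k'$ listens in position $k'+1\le k$. If the visitor is still present, it sends there, and that member aborts. There are no members of the same parity and higher stage. So the visitor finds position $k+1$ empty, and (a) and (b) follow.

For (c), consider a packet that sends at the last one-bit of $v$. It has not stopped bidding, so its bid has a one wherever $v$ does. Its bid is therefore at least $v$.

Finally, let $y_1\ge y_2$ be the two largest bids. Their owners send in the same slots until the first bit where $y_1$ and $y_2$ differ, so neither leaves before that bit. Through that bit, the field agrees with $y_1$. Indeed, as long as it agrees, every bidder that has not stopped has the same prefix as $y_1$, and so cannot have a one where $y_1$ next has a zero. Thus $v\ge y_2$. If $y_1=y_2$, the same argument gives $v=y_1$.
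\end{proof}

Suppose that both duty visits of a packet are clean, and that it survives the first, in the round starting at $s$. Its second visit then joins the very next round, whose start $s'$ satisfies
\begin{equation}\label{eq:gap}
s+3\Lambda+4\le s'\le s+V.
\end{equation}

Partition time into fixed \defn{blocks} of $\Lambda$ slots. Blocks are used only in the analysis. In the next two lemmas, levels, duties, and field values all refer to one fixed pass of stage $k$.

\begin{lemma}[\bf Frequent duties raise the counter]\label{lem:up}
Let $[z-Y,z+Y]$ be clean, and consider the packets of level at least $j$. Suppose that every block inside this interval contains two of their duty slots, and that two of them have the same duty slot in $[z-Y,z-Y/2]$. Then a visitor that wakes at $z$ and survives reads at least $(j+1)L$.
\end{lemma}
\begin{proof}
Call a round \emph{staffed} if at least two packets of level at least $j$ join it on their first duty visit. These packets send in the same slots, so they all survive the round.

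The two packets with the same duty slot staff a round that starts by $z-Y/2+V$. Suppose that a staffed round starts at $s\in[z-Y,z+V]$. The next round starts at an $s'$ satisfying~\eqref{eq:gap}. By Lemma~\ref{lem:round}(a), every stage-$k$ visitor that wakes in $[s,s+3\Lambda]$ joins it. That range contains a block, so the next round is staffed too.

We obtain consecutive staffed rounds, at most $V$ slots apart, up to and including the round of the visitor that wakes at $z$. There are at least $Y/(2V)-1>Q^3$ of them. If one has value $v$, then by Lemma~\ref{lem:round}(c) the next has value at least $\min\{v+1,(j+1)L\}$. The lemma follows because $(j+1)L<Q^3$.
\end{proof}

\begin{lemma}[\bf A high counter certifies frequent duties]\label{lem:down}
Let $[z-Y,z+Y]$ be clean. Suppose that a visitor wakes at $z$, survives, and reads at least $jL$, where $j\ge1$. Then every interval of $3V$ slots inside $[z-2\Lambda L,z]$ contains the duty slot of a packet of level at least $j-1$.
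\end{lemma}
\begin{proof}
Let $s_0$ be the start of the visitor's round, and let $s_1>s_2>\cdots$ be the starts of the preceding rounds. We show that for $0\le i\le L$, a clean surviving visitor reads at least $jL-i$ in the round at $s_i$. This holds for $i=0$.

Suppose it holds for $i-1$, where $1\le i\le L$. By Lemma~\ref{lem:round}(c), some packet $u_i$ bids at least $jL-i+1>(j-1)L$ in the round at $s_{i-1}$. So $u_i$ has level at least $j-1$, and it read at least $jL-i$ on its first duty visit. Both of its duty visits are clean, because $(L+3)V\le Y$. Its first visit therefore joined the round at $s_i$, which completes the induction. Its duty slot lies in $[s_i-V,s_i]$.

By~\eqref{eq:gap}, consecutive $s_i$ differ by at least $3\Lambda$ and at most $V$. Hence $s_1\ge z-V$ and $s_L\le z+V-3\Lambda L\le z-2\Lambda L$. If $[y,y+3V-1]\subseteq[z-2\Lambda L,z]$, then some $s_i$ with $1\le i\le L$ lies in $[y+V,y+2V]$. The duty slot of $u_i$ lies in $[y,y+2V]$.
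\end{proof}

\subsection{One stage over a calm interval}\label{sec:calm}

Fix a stage $k$ and a slot $t$, and let $I=[t-10U,t]$. Condition on an arbitrary history before $I$. We call $I$ \defn{calm} if
\begin{enumerate}[label=(C\arabic*),nosep,leftmargin=36pt]
\item at most $\eta U$ packets are in stage $k$ at some time in $I$;
\item at most $B$ slots of $I$ are jammed; and
\item no packet of stage $k+2$ or higher is present during $I$.
\end{enumerate}
An assertion holds \defn{with overwhelming probability (w.o.p.)} if the probability that $I$ is calm and the assertion fails is $T^{-\omega(1)}$, uniformly over histories and adversaries. We do not condition on calmness. A failure probability of $e^{-\Omega(Q)}$ is small enough, and we may take union bounds over $T^{O(1)}$ assertions. Condition (C2) is not random, so we assume that it holds.

A collection of events has \defn{rate at most $x$} on an interval if every $R$ consecutive slots of the interval contain at most $xR$ of the events.

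\begin{lemma}[\bf A pass reduces the rate]\label{lem:pass}
Fix a pass, a slot $t_1\in I$, and $x\in[Q,2U/T]$. Put $\mu=8\ln(xQ^9)$. W.o.p., if entries to the pass have rate at most $x$ on $[t_1,t]$, then completions of the pass have rate at most $4\mu/\Lambda+4\eta$ on $[t_1+3U,t]$.
\end{lemma}
\begin{proof}
We consider blocks inside $[t_1,t]$, and packets that commit in this pass during $[t_1,t]$. Write $a_u$ and $W_u$ for the commit time and window of packet $u$.

\para{Few blocks lack duties.}
Packet $u$ \emph{covers} a block if the block lies in $(a_u,a_u+2W_u]$. Its duty slot then falls in the block with probability $\Lambda/(2W_u)$. The \emph{$j$-mass} of a block is the sum of these probabilities over covering packets of level at least $j$. The \emph{$j$-duties} of the block are the duty slots of those packets that fall in it. A block is \emph{$j$-thin} if it has $j$-mass at least $\mu$ but at most one $j$-duty.

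Fix $j$ and a set of $n$ blocks. Give each packet an indicator for contributing a $j$-duty to one of them. If all $n$ blocks are $j$-thin, then the conditional probabilities sum to at least $\mu n$, while the indicators sum to at most $n\le\mu n/2$. By Lemma~\ref{lem:chernoff} this has probability at most $e^{-\mu n/8}$. Now take $n=\lceil6R/(xQ^9)\rceil\ge Q$. The probability that $R$ given consecutive blocks include $n$ that are $j$-thin is at most
\[ \binom Rn e^{-\mu n/8}\le\Bigl(\frac{eR}{nxQ^9}\Bigr)^n\le2^{-Q}. \]
So w.o.p., for every $j$, any $R$ consecutive blocks include fewer than $n$ that are $j$-thin.

\para{Some duties coincide.}
Fix $j$. Given the past and the block in which a $j$-duty falls, its offset in the block is uniform. We may therefore generate these offsets from independent lists of uniform offsets, one list per block. The first two entries of a list agree with probability $1/\Lambda$, and $(1-1/\Lambda)^{Q^2}\le e^{-Q}$. So w.o.p., for every $j$, whenever $Q^2$ consecutive blocks each have at least two $j$-duties, two of these duties are in the same slot.

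\para{Few packets are misled.}
Call a slot \emph{spoiled} if it is within distance $Y$ of a jammed slot of $I$, or of a block that is $j$-thin for some $j$. The number of spoiled slots among any $R$ consecutive slots is at most
\[ 3Y\bigl(B+(h+1)n\bigr)=O\bigl(R/(xQ^4)\bigr). \]
Here we used $B=T^{1-4\delta}$ and $R/x=\Omega(T^{1-3\delta})$.

Fix a slot $z\in[t_1+T/2,t]$ and an index $i\le g$. The packets whose $i$th reading can wake at $z$ entered the pass within one interval of $R$ slots. There are at most $xR$ of them, and each chooses $z$ with probability $1/R$. By Lemma~\ref{lem:chernoff} and $x\ge Q$, w.o.p.\ at most $2gx$ readings wake in each such slot.

Call a packet \emph{misled} if one of its readings wakes in a spoiled slot. The packets that commit during $R$ consecutive slots make their readings within a range of $(2g+1)R$ slots. So on $[t_1+T,t]$, commits of misled packets have rate at most $O(g^2/Q^4)\le1/Q^2$.

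\para{The load is bounded.}
For $s\in[t_1+2U+T,t]$, say that $u$ \emph{contributes} to $s$ if $W_u<s-a_u\le2W_u$. Every packet that can be due at $s$ is a contributor, and commits in $[t_1+T,t]$. The due slot of $u$ is uniform in $(a_u+W_u,a_u+2W_u]$, so it equals $s$ with probability $1/W_u$. Let $\Gamma(s)$ be the sum of $1/W_u$ over contributors. We claim that, on the events above,
\begin{equation}\label{eq:load}
\Gamma(s)\le2\mu/\Lambda+2\eta.
\end{equation}

The level-$j$ contributors commit within one interval of $W_j$ slots. So misled contributors add at most $1/Q^2$ per level, and $o(1)$ in total. If there are other contributors, let $u$ be the last of them to commit, and let $j$ be its level. Every contributor $v$ that is not misled satisfies
\[ 2W_v\ge s-a_v\ge s-a_u>W_j, \]
and hence has level at least $j$. If $j=h$, then by (C1) these contributors add at most $\eta U/U=\eta$.

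Suppose that $j<h$. Then some reading of $u$ returned less than $(j+1)L$. Its wake-up slot $z\in(a_u-2gR,a_u-R]$ is not spoiled. Together with (C3), this shows that $[z-Y,z+Y]$ is clean. Contributors that commit in $(a_u-(2g+1)R,a_u]$ add at most $(2g+1)xR/T=O(T^{-\delta})$.

Each remaining contributor $v$ that is not misled has $a_v<z-Y$ and $a_v+2W_v\ge s>z+Y$. It thus covers every block in $[z-Y,z+Y]$. If these contributors added at least $2\mu/\Lambda$ to $\Gamma(s)$, then all of those blocks would have $j$-mass at least $\mu$. None of them is $j$-thin, so each would have two $j$-duties. The interval $[z-Y,z-Y/2]$ contains $Q^2$ blocks, so two $j$-duties in it would coincide. By Lemma~\ref{lem:up}, packet $u$ would have read at least $(j+1)L$, a contradiction. This proves~\eqref{eq:load}.

By~\eqref{eq:load} and Lemma~\ref{lem:chernoff}, w.o.p.\ any $R$ consecutive slots of $[t_1+2U+T,t]$ contain at most $(4\mu/\Lambda+4\eta)R$ due slots. A packet that completes the pass does so exactly $2V$ slots after its due slot, and $T+2V\le U$.
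\end{proof}

\begin{lemma}[\bf A calm stage delivers its packets]\label{lem:deliver}
W.o.p., no packet finishes stage $k$ at slot $t$ without having succeeded.
\end{lemma}
\begin{proof}
By (C1), at most $U$ packets enter the stage during $I$. Each ends its scatter in a given interval of $R$ slots with probability at most $R/T$. By Lemma~\ref{lem:chernoff}, w.o.p.\ entries to pass $1$ have rate at most $2U/T$ on $[t-9U,t]$.

Apply Lemma~\ref{lem:pass} with $x=2U/T$, for which $\mu=O(\ln T)\le Q$. W.o.p., entries to pass $2$ have rate at most $Q$ on $[t-6U,t]$. Apply it again with $x=Q$, for which $\mu\le56k$. W.o.p., entries to lane $1$ have rate at most $224/\gamma+4\eta\le2^{-17}$ on $[t-3U,t]$.

Say that two packets in lane $r$ \emph{clash} if they choose the same position and their wake-up slots differ by at most $V$. Such packets enter the lane fewer than $2R$ slots apart. Say that a packet with wake-up slot $z$ is \emph{blocked} if $[z,z+V]$ contains a jammed slot. By (C3) and Lemma~\ref{lem:round}, a packet whose random visit lies in $I$ succeeds unless it clashes or is blocked. It is blocked with probability at most $B(V+1)/R$.

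\para{The rate falls doubly exponentially.}
Let $x_r=\max\{2^{-r-15-2^{r-1}},T^{-\delta}\}$. We show by induction that w.o.p.\ entries to lane $r$ have rate at most $x_r$ on $[t-3U+4rR,t]$. We have just proved this for $r=1$.

The entries to lane $r+1$ in $R$ consecutive slots of its range come from entries to lane $r$ in an interval $H$ that is $2R$ slots earlier. Extend $H$ by $2R$ slots on each side. By induction, at most $5x_rR$ packets enter lane $r$ in the extended interval. Call one of them \emph{late} if it clashes with another of them whose choices were revealed earlier. Each is late with conditional probability at most
\[ 5x_rR\cdot\frac{3V}{R\,\ell_r}\le240\cdot2^rx_r. \]
By Lemma~\ref{lem:chernoff}, w.o.p.\ at most $2400\cdot2^rx_r^2R$ are late. A late packet clashes with at most two packets that are not late, since among any three that it clashes with, two clash with each other. So at most $7200\cdot2^rx_r^2R$ packets entering in $H$ clash.

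Again by Lemma~\ref{lem:chernoff}, w.o.p.\ at most $2B(V+1)$ packets entering in $H$ are blocked. The rate into lane $r+1$ is therefore at most
\[ 2^{13+r}x_r^2+2B(V+1)/R. \]
The second term is $T^{-2\delta+o(1)}\le x_{r+1}/2$. If $x_r=T^{-\delta}$, the same is true of the first term, because $2^r\le Q^2$. Otherwise the first term equals $2^{-r-17-2^r}\le x_{r+1}/2$. This completes the induction. For $r>k$ we have $2^{r-1}\ge Q$, and so $x_r=T^{-\delta}$.

\para{The last $k$ lanes.}
A packet that finishes the stage at $t$ enters lane $k+1$ at $t-2kR$. By (C1), it suffices to consider the first $U$ packets that do so. Let $u$ be one of them. For $k<r\le2k$, let $F_r$ be the event that $u$ enters lane $r$, at most $4T^{-\delta}R$ packets enter that lane fewer than $2R$ slots before or after $u$, and $u$ clashes or is blocked there.

The event $F_r$ is determined before $u$ draws its choices for lane $r+1$. Condition on the history just before it draws its choices for lane $r$. For any pair of packets, the one that draws second clashes with the other with probability at most $3V/R$. A union bound over the earlier packets, and over the first $4T^{-\delta}R$ later ones, bounds the conditional probability of $F_r$ by
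\[ 24VT^{-\delta}+B(V+1)/R\le T^{-\delta/2}. \]
If $I$ is calm, the rate bounds hold, and $u$ does not succeed, then all $k$ events $F_r$ occur. Summed over $u$, this has probability at most $UT^{-\delta k/2}=T^{-\omega(1)}$.
\end{proof}

\subsection{Proving throughput by charging long sleeps}\label{sec:throughput}

The \defn{scale} of a packet in stage $k$ is the maximum of $T_k$ and the windows to which it has committed so far. It is a power of two, it lies in $[T_k,T_{k+1}]$, and it never decreases.

\begin{lemma}[\bf Scale bounds age]\label{lem:age}
A packet of scale $w$ has been present for at most $20w$ slots.
\end{lemma}
\begin{proof}
It has spent at most $T+2(2gR+2w+2V)+4kR\le6w$ slots in its current stage $k$. By the same bound, the earlier stages took at most $\sum_{k'<k}6T_{k'+1}\le12T_k\le12w$ slots.
\end{proof}

A \defn{promotion} $(t,w)$ is an increase of some packet's scale to $w$ at slot $t$. A stage-$k$ packet is promoted either by committing to a level $j\ge1$, with $w=W_j$, or by finishing the stage, with $w=U$. The promotion is \defn{paid} if one of the following holds.
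\begin{enumerate}[label=(P\arabic*),nosep,leftmargin=36pt]
\item For some integer $w'\ge w$, at least $\eta w'$ packets arrive in $[t-30w',t]$.
\item More than $B$ slots of $[t-10U,t]$ are jammed.
\item A packet of some scale $w'\ge2w$ is present at some time in $[t-10w',t]$.
\end{enumerate}

\begin{lemma}[\bf Unpaid promotions are rare]\label{lem:unpaid}
Given any history before slot $t-10U$, the probability that some stage-$k$ packet has an unpaid promotion at slot $t$ is at most $U^{-c'}$.
\end{lemma}
\begin{proof}
If (C1) fails, then Lemma~\ref{lem:age} gives (P1) with $w'=U$. If (C2) fails, then (P2) holds. If (C3) fails, then (P3) holds, because $T_{k+2}\ge2U$. So an unpaid promotion requires $I$ to be calm. Lemma~\ref{lem:deliver} then handles promotions by finishing the stage.

Consider an unpaid promotion in which $u$ commits to level $j\ge1$ in pass $p$. Let $v$ be any packet that has committed by time $t$, in that pass of stage $k$, to a level at least $j-1$, and whose duty range $(a_v,a_v+2W_v]$ meets $[t-T,t]$. Then $a_v\ge t-3W_v$, so $a_v\in I$. Since (P3) fails, the scale of $v$ just after its commit was at most $W_j$. By Lemma~\ref{lem:age}, it arrived in $[t-23W_j,t]$. Since (P1) fails, there are fewer than $\eta W_j$ such packets.

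Each of them puts its duty slot in a given interval of $3V$ slots with probability at most $3V/W_j$. Regard the duty slots of level at least $j-1$ drawn in pass $p$ during $I$ as balls. Then every interval of $3V$ slots in $[t-T,t]$ has mass at most $3V\eta\le k/4$.

For each $z\in[t-2gR,t]$, fix $\lfloor L/12\rfloor$ disjoint intervals of $3V$ slots in $[z-2\Lambda L,z]\subseteq[t-T,t]$. By Lemma~\ref{lem:coupon}, the probability that all of them have mass at most $k/4$ and are hit is at most
\[ (1-e^{-k/2})^{\lfloor L/12\rfloor}\le(1-1/Q)^{\lfloor Q^2/12\rfloor}=e^{-\Omega(Q)}. \]
So w.o.p.\ this happens for no choice of $z$, $j$, and $p$.

All $g$ readings of $u$ returned at least $jL$. By Lemma~\ref{lem:down} and (C3), each of them must then have woken within distance $Y$ of a jammed slot of $I$. The jammed set is fixed, so for a given packet this has probability at most $(3YB/R)^g\le T^{-\delta g}$. By (C1), it suffices to consider the first $U$ packets that enter a pass at $t-2gR$. Since $U\le T^2$ and $\delta g\ge2(c'+2)$, the total probability is at most $UT^{-\delta g}+T^{-\omega(1)}\le U^{-c'}$.
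\end{proof}

\begin{lemma}[\bf Total cost of unpaid promotions]\label{lem:total}
Let $Z_k$ count the slots, among the first $m$ active slots, in which a stage-$k$ packet has an unpaid promotion. With probability $1-O(m^{-c})$, we have $\sum_k61\,T_{k+1}Z_k\le m/2$.
\end{lemma}
\begin{proof}
We may assume that $m$ is large. Fix $k$. Call a slot $t$ \emph{relevant} if $[t-10U,t]$ contains one of the first $m$ active slots. The history before this interval determines whether $t$ is relevant. Indeed, no coins are tossed while the system is empty, so the next injection into an empty system is determined in advance.

Split the slots into their $10U+1\le11U$ residue classes modulo $10U+1$. Within a class the intervals are disjoint, so at most $m$ slots are relevant. By Lemma~\ref{lem:unpaid}, each relevant slot counts toward $Z_k$ with probability at most $U^{-c'}$, given everything before its interval.

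Consider first the stages with $U>m^{1/3}$. The probability that any of them has $Z_k>0$ is at most $\sum11mU^{1-c'}=O(m^{-c})$, because $c'=3c+4$.

For the other stages, apply Lemma~\ref{lem:chernoff} to each class. There are $O(m^{1/3})$ classes in all. Except with probability $O(m^{1/3})e^{-m^{1/4}/3}$, each of these stages has $Z_k\le22U(mU^{-c'}+m^{1/4})$. The sum in the lemma is then at most
\[ 1342\,m\sum_{k\ge k_0}T_{k+1}^{2-c'}+O(m^{11/12})\le m/2, \]
since $k_0$ and $m$ are large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $t^*$ be the $m$th active slot. For each active slot $s\le t^*$, choose a packet present at $s$. By Lemma~\ref{lem:age}, the chosen packet has the initial scale $T_{k_0}$ for only $O(N_{t^*})$ slots $s$.

For any other $s$, the chosen packet has a scale $w_0>T_{k_0}$, which it reached in a promotion $(t_0,w_0)$ with $s-20w_0\le t_0\le s$. If a promotion $(t_i,w_i)$ satisfies (P3), then by Lemma~\ref{lem:age} there is a promotion $(t_{i+1},w_{i+1})$ with
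\[ w_{i+1}\ge2w_i\qquad\text{and}\qquad t_i-30w_{i+1}\le t_{i+1}\le t_i. \]
Only finitely many promotions occur by time $t^*$. So this chain ends at a promotion $(t,w)$ that does not satisfy (P3). Summing the geometric series gives $s\in[t,t+60w]$. We count the slots $s$ according to the type of this last promotion.

We use the following elementary fact. Any finite family of intervals has a subfamily with the same union in which no point lies in more than two intervals. Any minimal subfamily with the same union will do.

If $(t,w)$ satisfies (P1), then $s$ lies in an interval of at most $91w'$ slots that contains at least $\eta w'$ of the first $N_{t^*}$ arrivals. By the fact, such intervals cover at most $182N_{t^*}/\eta$ slots.

If $(t,w)$ satisfies (P2), then $s$ lies in an interval of at most $71U\le71B^{1+\eps}$ slots that contains more than $B$ of the first $\J_{t^*}$ jammed slots. By the fact and the superadditivity of $y\mapsto y^{1+\eps}$, such intervals cover at most $71(2\J_{t^*})^{1+\eps}$ slots.

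Otherwise $(t,w)$ is unpaid. Such promotions account for at most $\sum_k61T_{k+1}Z_k$ slots. By Lemma~\ref{lem:total}, with probability $1-O(m^{-c})$ we obtain $m\le O(N_{t^*}+\J_{t^*}^{1+\eps})+m/2$.
\end{proof}

\subsection{Channel access/energy bounds}\label{sec:energy}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Stage $k$ has at most $2g+4+2k$ visits, each with at most $V=O(k)$ accesses. So a packet makes $O(k^3)$ accesses through the end of stage $k$. Finishing stage $k-1$ takes at least $T_{k-1}$ slots, because a due slot comes more than one window after the commit. Hence, within its first $a$ slots, a packet reaches only stages $k=O(\ln\ln a)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Apply Theorem~\ref{thm:main}(b) with $m=\lfloor C(N+\J^{1+\eps})\rfloor+1$. With the stated probability there is no $m$th active slot. Then every packet succeeds within $m$ slots of its arrival, and Theorem~\ref{thm:main}(a) applies.
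\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:infinite}]
For (a), apply Theorem~\ref{thm:main}(b) with $m=\lfloor2Cn^2\rfloor+1$. With the stated probability, fewer than $m$ active slots occur while $N_t+\J_t\le n$. Now use Theorem~\ref{thm:main}(a).

For (b), let $\lambda<1/(2C)$, and fix $t$ and $x\ge S$. If slot $t-x$ is inactive, a fresh execution starts after it. Its first $x$ slots contain at most $2\lambda x<x/C$ arrivals. By Theorem~\ref{thm:main}(b), they are all active with probability $O(x^{-c})$. Summing over $x\ge S$ shows that, with probability $1-O(S^{1-c})$, one of the $S$ slots ending at $t$ is inactive. This bounds the backlog at $t$ by $\lambda S$. The same statement at $t+S$ bounds the lifetime of the packets injected at $t$, and hence their accesses.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

We view a packet as a deterministic algorithm with a private random \defn{tape}.

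\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Let $N$ range over the $q=\Theta(\ln n)$ powers of $4D$ in $[\sqrt n,n]$. The intervals $(N/2,DN]$ are pairwise disjoint. Put $E=\lfloor\log_3(q/100)\rfloor$.

Fix the tape of a packet injected in slot $1$. The slot of its $i$th access is determined by the feedback from its previous $i-1$ accesses. So its first $E$ accesses lie in a set of at most $3^E$ slots that depends only on the tape. By averaging, there is an $N$ for which this set meets $(N/2,DN]$ with probability at most $1/100$.

Inject $N$ packets in slot $1$. Their tapes are independent, so with probability $1-e^{-\Omega(N)}$ fewer than $N/4$ of their sets meet $(N/2,DN]$. At least $N/2$ packets remain after slot $N/2$. If they all succeed by slot $DN$, then each of them accesses the channel in $(N/2,DN]$. At least $N/4$ of them therefore make more than $E=\Omega(\ln\ln N)$ accesses.
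\end{proof}

For Theorem~\ref{thm:jam}, let $n$ be large, and let $E$ be the energy bound $E(n)$, rounded up. We may assume that $E\le\ln n$. Put
\[ \rho=n^{1/(4E+4)},\qquad t_i=\lfloor n^{1/4}\rho^i\rfloor\quad(0\le i\le E+1). \]
Thus $t_{E+1}\le\sqrt n$ and $t_{i+1}\ge\rho t_i/2$. A packet that is present in the first $t_{E+1}$ slots and makes at most $E$ accesses in them sleeps through one of the $E+1$ intervals $(t_i,t_{i+1}]$.

\begin{proof}[Proof of Theorem~\ref{thm:jam}(a)]
Inject one packet in slot $1$, and jam the first $t_{E+1}$ slots. By (ii), there is an $i$ such that the packet sleeps through $(t_i,t_{i+1}]$ with probability at least $1/(2E+2)$. It does so with the same probability if only the first $t_i$ slots are jammed. This probability exceeds $D/t_{i+1}$, so (i) forces $t_{i+1}\le D(1+t_i\ln^d(t_i+2))$. Hence $\rho=O(\ln^dn)$, which gives $E=\Omega(\ln n/\ln\ln n)$.
\end{proof}

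For part (b), the adversary cannot afford to jam every slot. It instead injects packets one at a time, hoping that one of them collides with a chosen target whenever the target sends.

\begin{proof}[Proof of Theorem~\ref{thm:jam}(b)]
Let $X$ be the number of slots that a lone packet spends on an unjammed channel. It first sends in the last of these slots. We have $\mathbb E[X]<\infty$. Otherwise, injecting one packet whenever the system is empty would make every slot active with $N_t/t\to0$ almost surely, contrary to (i). Fix a constant $a$ with $q=\Pr[X=a]>0$. Increasing $E$ to $a$ if necessary, assume that $E\ge a$.

\para{The adversary.}
It injects a \emph{target} in slot $1$, and it also injects \emph{decoys}. It starts \emph{free}. In each slot that it begins free, it injects a decoy with probability $1/2$. If it does so, it \emph{waits} through the next busy slot, which may be the current one, and then becomes free again.

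A busy slot is \emph{suspicious} unless it is a success that ends a wait. Slot $0$ is also suspicious. The adversary jams, independently with probability $1/2$, each slot that comes at most $a$ slots after a suspicious one. It stops injecting and jamming after slot $t_i$, where $i$ is drawn in advance uniformly from $\{0,\dots,E+1\}$. These rules use only past channel feedback.

\para{A script.}
Give each slot its own independent tape, to be used by a decoy injected in that slot. We build an auxiliary execution, the \emph{script}, starting with the target alone. Whenever the target is about to send in a slot $s$, we intervene.
\begin{itemize}[nosep]
\item If $s\le a$, or if one of the preceding $a$ slots is busy, we jam slot $s$.
\item Otherwise we add a decoy injected in slot $s-a+1$, and we require that its tape have $X=a$. It hears only empty slots before $s$, changes none of them, and collides with the target at $s$.
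\end{itemize}
End the script after slot $t_{E+1}$, or earlier after the first slot in which some packet has made $E+1$ accesses. The target never succeeds in the script.

There are at most $E+1$ interventions, and each requirement concerns a tape not yet examined. So all requirements hold with probability at least $q^{E+1}$. Condition on this event and on the examined tapes. The script then has at most $E+2$ packets and $O(E^2)$ accesses.

\para{The adversary follows the script with probability $2^{-O(E^2)}$.}
For the moment, let the adversary run without stopping. Mark every slot within distance $a$ of slot $0$ or of an access in the script. There are $O(E^2)$ marked slots, and they include the slots of all examined decoy tapes. We ask that the adversary inject and jam exactly as the script does in marked slots, and that it be free at the end of each maximal unmarked stretch. We bound the probability of each requirement given the earlier ones.

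Consider an unmarked stretch. The adversary begins it free, because the wait for a scripted decoy lies within marked slots. The script's packets sleep throughout the stretch, and nothing in it is jammed. So decoys run one at a time, each alone, and their successes are not suspicious. The times at which the adversary is free form a renewal process whose step is $1$ or a copy of $X$, with equal probability.

The discrete renewal theorem~\cite[Chapter~XIII]{Feller} states that for aperiodic steps with finite mean $\nu$, the probability of a renewal at time $\ell$ tends to $1/\nu$. Here this probability is also positive for every $\ell$, so it is always at least some constant $q_0>0$. Hence the adversary ends the stretch free with probability at least $q_0$. All extra decoys have then left, unheard by the script's packets.

Now consider a marked slot. The adversary is free whenever the script injects a decoy, because the previous scripted decoy has already collided. Every busy slot of the script is suspicious, because the wait for a scripted decoy ends in a collision. So the adversary may jam whenever the script does. It therefore matches the script in this slot with probability at least $1/4$. Multiplying over marked slots and unmarked stretches proves the bound $2^{-O(E^2)}$.

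\para{One of the guarantees fails.}
Suppose that some packet makes $E+1$ accesses in the script. If the adversary draws $i=E+1$ and follows the script, then the event in (ii) fails, because $N_t+\J_t\le2\sqrt n+1\le n$ throughout.

Otherwise the target sleeps through some $(t_i,t_{i+1}]$ in the script. If the adversary draws this $i$ and follows the script through $t_i$, then the first $t_{i+1}$ slots are all active. They contain at most $t_i+1$ arrivals and at most $E$ jammed slots. If $E\le\sqrt{\ln n}$, then $\rho\to\infty$ and $E^d=o(t_i)$, so the event in (i) fails for $m=t_{i+1}$.

Thus, if $E\le\sqrt{\ln n}$, one of $E+2$ fixed events fails with probability at least $q^{E+1}2^{-O(E^2)}/(E+2)=2^{-O(E^2)}$. By (i) and (ii), this probability is at most $(E+2)D/t_0=n^{-1/4+o(1)}$. Hence $E=\Omega(\sqrt{\ln n})$.
\end{proof}

\section{Conclusion and Future Work}

On an unjammed channel with ternary feedback and adaptive arrivals, constant throughput needs $(\ln\ln N)^{\Theta(1)}$ accesses per packet. Our upper bound extends to oblivious jamming at a cost of $O(\J^{1+\eps})$ active slots. No algorithm with this energy achieves a cost linear in $\J$, or a polynomial cost against adaptive jamming.

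The exponent remains open between $1$ and $3$. Our three factors of $\ln\ln N$ come from the number of stages, the number of lanes, and the length of a visit. It would be interesting to remove any one of them, or to reach $O(\ln\ln N)$ accesses on average. Our throughput constant is also very small, and we do not know whether throughput near $1/e$ is possible with this little energy.

\end{document}
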